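# Curvature Pays for What It Hides: Learning Equilibria of Monotone Games at Rate $1/\sqrt n$ from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an approximate Nash equilibrium of any Lipschitz monotone game can be learned from noisy loss values at the rate $1/\sqrt n$. On a product of Euclidean balls of total dimension $d$, the Nash gap after $n$ rounds is $\widetilde O(d^{3/2}/\sqrt n)$. The guarantee needs no bound on smoothness and no strong monotonicity. Each player sees only its own losses, and the players never communicate. The dependence on $n$ is optimal up to logarithms, and the bound matches the best one known for two-player zero-sum games.

We also prove that the usual route to such a result is closed. Solving the variational inequality of the game incurs error $\Omega(\sqrt d\,n^{-1/4})$ at every horizon $n\ge d^2$, even with a central coordinator. The obstruction is a tube like the one Rajaraman and Han use for convex bandits. In a game, the force along a tube stays hidden even when the tube is known. Our algorithm succeeds because curvature that prevents a player from measuring a force also prevents that player from profiting from it.

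## 1 Introduction

A monotone game is the multi-player form of convex optimization. Player $i\in[N]$ has a compact convex action set $\mathcal A_i$ with $r\mathbb B^{d_i}\subseteq\mathcal A_i\subseteq\mathbb B^{d_i}$, where $\mathbb B^k$ is the Euclidean unit ball. Put $\mathcal A=\prod_i\mathcal A_i$ and $d=\sum_i d_i$. The loss $f_i:\mathcal A\to[-1,1]$ is continuously differentiable and $1$-Lipschitz in the player's own action. The game is *monotone* if the field $F=(\nabla_1f_1,\dots,\nabla_Nf_N)$ satisfies
$$\langle F(a)-F(a'),a-a'\rangle\ge0\qquad\text{for all }a,a'\in\mathcal A. \tag{1}$$
In particular, each loss is convex in its own action. Convex minimization and convex–concave zero-sum games are special cases. Differentiability is only a convenience and is removed in Section 4.2.

In round $t$ the players choose $a_t=(a_t^1,\dots,a_t^N)\in\mathcal A$, and player $i$ observes
$$o_t^i=f_i(a_t)+W_t^i,\qquad W_t^i\overset{\text{i.i.d.}}{\sim}N(0,1).$$
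After $n$ rounds they output a profile $\widehat a$, which is judged by its *Nash gap*
$$\operatorname{Gap}(a)=\max_i\max_{u\in\mathcal A_i}\big[f_i(a)-f_i(u,a^{-i})\big].$$
A learning rule is *uncoupled* if each player's actions and output depend only on its own observations and private randomness.

For one player, the one-point gradient method gives error of order $\sqrt d\,n^{-1/4}$ [13]. Replacing this by $\operatorname{poly}(d)/\sqrt n$ is a central achievement of bandit convex optimization. Our main result does the same for all monotone games.

**Theorem 1 (Nash Gap Upper Bound).** *There is a universal constant $C$ with the following property. Let $n\ge1$ and $\delta\in(0,1/2]$. Suppose every player runs Algorithm 1, an uncoupled rule that uses only $(n,d,r,\delta)$ and the player's own action set. Then in every monotone game, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\widehat a)\le C\,\frac{d^{3/2}\log^6(n/\delta)}{r\sqrt n}.$$

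Monotone games are usually solved through their variational inequality, whose error is measured by
$$\operatorname{VI}(a)=\max_{z\in\mathcal A}\langle F(z),a-z\rangle .$$
In a two-player zero-sum game $\operatorname{VI}\le2\operatorname{Gap}$, so Theorem 1 controls this quantity too. In general monotone games no algorithm can do so.

**Theorem 2 (Variational Inequality Lower Bound).** *There is a universal $c>0$ with the following property. Consider two players, each with action set $\mathbb B^d$, where $d\ge1$ and $n\ge d^2$. Fix any learner that controls both players and sees both observations.*

1. *For some monotone game, $\mathbb E\operatorname{VI}(\widehat a)\ge c\sqrt d\,n^{-1/4}$.*
2. *For some monotone game whose losses have $1$-Lipschitz gradients, $\mathbb E\operatorname{VI}(\widehat a)\ge c(d^2/n)^{1/3}$.*
3. *For some $c$-strongly monotone game with equilibrium $a^\star$, $\mathbb E\|\widehat a-a^\star\|^2\ge c(d^2/n)^{1/3}$.*

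Here $c$-strong monotonicity means that (1) holds with $c\|a-a'\|^2$ on the right. Thus, already in fixed dimension, removing all incentives larger than $\varepsilon$ takes about $\varepsilon^{-2}$ samples, while solving the variational inequality takes $\Omega(\varepsilon^{-4})$.

### 1.1 Related Work

**Convex bandits.** Regret $\widetilde O(\operatorname{poly}(d)\sqrt n)$ is known for stochastic losses [1, 17, 14] and for adversarial losses [6]. Bakhtiari et al. [4] and He and Zhang [15] obtain $\widetilde O(d^{3/2}\sqrt n)$ against adaptive adversaries. Rajaraman and Han [19] use a hidden tube to prove lower bounds of $d^{4/3}\sqrt n$ for regret and $d^{5/2}/\varepsilon^2$ for optimization. Nguyen and Do [18] extend that construction to other norms and review recent single-player upper bounds with exponents below $3/2$.

Hu et al. [16] show that methods using only a biased gradient oracle cannot reach the rate $1/\sqrt n$. Theorem 2 gives a barrier for games that applies to every algorithm.

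**Games with bandit feedback.** Monotone games go back to Rosen [20]. For smooth, strongly monotone games, Bravo, Leslie and Mertikopoulos [5] obtain squared distance $O(n^{-1/3})$ to the equilibrium. This was improved to $\widetilde O(n^{-1/2})$ in [12, 3]. Part 3 of Theorem 2 shows that the improvement requires smoothness.

Without strong monotonicity, Tatarenko and Kamgarpour [21] prove asymptotic convergence, and Dong, Wang and Yu [11] obtain a rate of $n^{-1/4}$ for smooth games. These results concern the last iterate, whereas our output is a weighted average. To our knowledge, the rate $1/\sqrt n$ was not known for general monotone games under any output rule, even with a coordinator and in fixed dimension.

**No-regret learning is not enough.** In zero-sum games, Theorem 1 follows from [4] up to logarithms, because small regrets imply a small gap for the average profile. This implication fails in monotone games. Let $x$ range over the unit disc and $y$ over $[-1,1]$, and give both players the loss $\big((x_1-y)^2+x_2/4\big)/8$. If they play $x=(s,0)$ and $y=s$ with $s=\pm1/2$ equally often, neither has positive regret. Yet the average profile has gap $1/32$.

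**Borrowed tools.** The radial extension comes from [14]. The Gaussian gradient and Hessian estimates are those of [4], whose regret-switching lemma is a single-player relative of Lemma 4. Averaging points on the graph of a monotone operator uses the transportation formula of Burachik, Sagastizábal and Svaiter [7]. Regularizing toward past iterates appears in [2, 8, 9, 10]. The masking in Theorem 2 is adapted from [19].

### 1.2 Structure and Interpretation of the Bounds

This subsection is informal.

*A force that leaves no trace.* In the hard instance of [19], a weak signal is visible only inside a narrow tube. A learner who has located the tube can compare losses at distant points along it, and so can measure the signal cheaply. In a game this is no longer possible. Suppose that near the diagonal $x=y$ the losses are
$$f_1\approx\|x-y\|-\varepsilon\langle u,x-y\rangle,\qquad f_2\approx\|x-y\|+\varepsilon\langle u,x-y\rangle .$$
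Both players are pushed along $u$, but on the diagonal neither loss depends on $u$. The signal can be switched off for $\|x-y\|\gg\varepsilon$ while keeping the game monotone. It then has size $\varepsilon^2$, and detecting it takes $\varepsilon^{-4}$ samples.

*Why the force may not matter.* In this example every diagonal point is nearly an equilibrium, since a unilateral deviation must climb the wall of the tube. This suggests a general rule: shrink the exploration only where curvature has been observed, and charge the unmeasured force to that curvature.

Two difficulties arise. Curvature is observed at the profiles that were played, and it could be absent at the output. Also, the iterates can travel many exploration radii, so a force too small to measure can contribute a large linearized regret.

*Transporting curvature.* Let $X$ be a random profile. Its covariance $\tau=\mathbb E\langle F(X),X-\mathbb EX\rangle$ is an average of the nonnegative quantities in (1). A bounded reweighting therefore increases it by at most a constant factor. By reweighting one player's exploration, we show that curvature observed under the law of $X$ is present at $\mathbb EX$, up to an error $\widetilde O(\tau)$.

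*Controlling the covariance.* The quantity $\tau$ is the linearized regret against the players' own final average. We anchor each step at the running average, which makes this regret telescope however far the iterates travel. Its nonnegativity then bounds the remaining force.

**Proof Organization.** Section 2 gives the algorithm, states four lemmas and proves both theorems. Section 3 proves the main lemmas. Section 4 discusses tightness, extensions and open questions. Appendix A verifies the properties of the extended game.

## 2 Proof of Main Results

**Notation.** A superscript $i$ denotes player $i$'s block. Without it, a symbol denotes the concatenated vector or the block-diagonal matrix. We write $\|v\|_Q^2=v^\top Qv$, and $\mathbb E_{t-1}$ conditions on the history before round $t$. The letters $c,C$ denote universal constants, which in the lemmas and their proofs do not depend on the constant $C_0$ below.

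**The extended game.** Gaussian exploration can leave $\mathcal A$, so we extend the losses. For $x\in\mathbb R^d$, let $\pi_i=\pi_i(x^i)=\min\{p\ge1:x^i\in p\mathcal A_i\}$ and $\Pi(x)=(x^i/\pi_i)_{i}$. Define
$$\widetilde f_i(x)=\pi_if_i(\Pi(x))+3(\pi_i-1),\qquad e(x)=2\sum_i(\pi_i-1).$$
The function $e$ is convex, nonnegative and zero on $\mathcal A$. Let $\mathcal G(x)=\prod_i\partial_i\widetilde f_i(x)$ be the set of own-action subgradients. The extended game is monotone up to the error $e$.

**Lemma 3 (Properties of the Extended Game).** *Each $\widetilde f_i$ agrees with $f_i$ on $\mathcal A$, and is convex and $(4/r)$-Lipschitz in $x^i$. For all $x,x'\in\mathbb R^d$, $G\in\mathcal G(x)$, $G'\in\mathcal G(x')$ and $z\in\mathcal A$,*
$$\langle G-G',x-x'\rangle+e(x)+e(x')\ge0, \tag{2}$$
$$\langle G-F(z),x-z\rangle\ge e(x)/2. \tag{3}$$

**A certificate for equilibrium.** The next lemma turns a distribution with small covariance into lower bounds on a player's loss at its mean. The reweighting $h$ may be chosen separately for each deviation $u$.

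**Lemma 4 (Reweighted Certificate).** *Let $(X,G)$ be random, with $G\in\mathcal G(X)$, $\mathbb E\|X\|<\infty$ and $\bar x=\mathbb EX\in\mathcal A$. Then $\mathbb E\langle G,X-\bar x\rangle\ge0$.*

*Suppose this expectation is at most $\tau\in(0,1]$. Fix a player $i$ and a random variable $h$ with $|h|\le1$, $\mathbb Eh=0$ and $\mathbb E[hX^j]=0$ for all $j\ne i$. Then for every $u\in\mathcal A_i$,*
$$f_i(u,\bar x^{-i})-f_i(\bar x)\ \ge\ \big\langle\mathbb E[(1+h)G^i],\,u-\bar x^i\big\rangle-C\tau\log\frac{2}{r\tau}.$$

**The algorithm.** For a sufficiently large universal $C_0$, set
$$L=C_0\log\frac n\delta,\qquad B=\frac Lr,\qquad \Gamma=\frac r{L^4}\sqrt{\frac nd},\qquad \kappa=\frac{nr^2}{L^5},\qquad \theta=1-\Gamma^{-1/n}.$$
If $\Gamma<dL^2$, Theorem 1 is trivial and the players output $0$. We therefore assume $\Gamma\ge dL^2$, that is, $n\ge d^3L^{12}/r^2$.

Let $\Gamma_t=(1-\theta)^{-t}$, $\gamma_0=1$, and $\gamma_t=\theta\Gamma_t$ for $t\ge1$. Then $\sum_{s=0}^t\gamma_s=\Gamma_t$ and $\Gamma_n=\Gamma$. With $\zeta=BL\sqrt{d/n}$, the parameters satisfy
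$$n\theta\le L,\qquad \zeta\Gamma=L^{-2},\qquad \kappa(L\zeta)^2=dL,\qquad \theta\Gamma BdL\le\tfrac12. \tag{4}$$

> **Algorithm 1** (for player $i$, with the superscript omitted)
>
> Start with $x_1=\bar x_0=m_0=0$ and $Q_0=2dL\cdot I$. For $t=1,\dots,n$:
>
> 1. Draw $Z_t\sim N(0,I_{d_i})$. Put $X_t=x_t+Q_{t-1}^{-1/2}Z_t$ and $\pi=\pi_i(X_t)$. Play $X_t/\pi$ and observe $o_t$.
> 2. Put $Y_t=\pi o_t+3(\pi-1)$. Replace $Y_t$ by $0$ if $|Y_t|>B$ or $\|Z_t\|^2>d_iL$.
> 3. Form $\widehat g_t=Y_tQ_{t-1}^{1/2}Z_t$ and $\widehat H_t=Y_tQ_{t-1}^{1/2}(Z_tZ_t^\top-I)Q_{t-1}^{1/2}$.
> 4. Update
> $$Q_t=Q_{t-1}+\gamma_t\widehat H_t,\qquad \bar x_t=(1-\theta)\bar x_{t-1}+\theta x_t,\qquad \widetilde m_t=(1-\theta)m_{t-1}+\theta\widehat g_t.$$
> 5. Set
> $$x_{t+1}=\arg\min_{x\in\mathcal A_i}\Big\{\langle\widetilde m_t,x\rangle+\frac{\Gamma_t}{2\kappa}\|x-\bar x_t\|_{Q_t}^2\Big\},\qquad m_t=\frac{\Gamma_t}{\kappa}Q_t(\bar x_t-x_{t+1}).$$
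>
> Output $\bar x_n$.

By (4), the matrix $E_t=\gamma_tQ_{t-1}^{-1/2}\widehat H_tQ_{t-1}^{-1/2}$ satisfies $\|E_t\|_{\rm op}\le1/2$. Hence $Q_t$ is always positive definite.

**Force and curvature.** Let $G(x)=(\nabla_i\widetilde f_i(x))_i$, which exists almost everywhere. Define
$$g_t=\mathbb E_{t-1}G(X_t),\qquad H_t^i=\mathbb E_{t-1}\big[G^i(X_t)(Z_t^i)^\top\big](Q^i_{t-1})^{1/2}. \tag{5}$$
By Gaussian integration by parts, these would be the conditional means of $\widehat g_t$ and $\widehat H_t^i$ if $Y_t$ were never replaced by $0$. The matrix $H_t^i$ is the own-action Hessian of the Gaussian smoothing of $\widetilde f_i$, so $H_t\succeq0$. Put
$$\overline Q_t=Q_0+\sum_{s=1}^t\gamma_sH_s,\qquad \xi_t=\widehat g_t-g_t,\qquad \Xi_t=\sum_{s=1}^t\gamma_s\xi_s .$$

**Lemma 5 (Concentration in the Learned Metric).** *With probability at least $1-\delta/2$, for all $t\le n$,*
$$\tfrac12\overline Q_t\preceq Q_t\preceq\tfrac32\overline Q_t, \tag{6}$$
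$$\|\Xi_t\|_{Q_t^{-1}}\le C\zeta\Gamma_t,\qquad \sum_{s=1}^t\gamma_s\operatorname{Tr}(Q_{s-1}^{-1}H_s)\le CdL. \tag{7}$$

**Regret against the average.** For a realized history, define a distribution $P_t$ as follows. Choose $s\in\{0,\dots,t\}$ with probability $\gamma_s/\Gamma_t$. If $s=0$, take $X=0$. Otherwise take $X=x_s+Q_{s-1}^{-1/2}Z$ with a fresh standard Gaussian $Z$. The mean of $P_t$ is $\bar x_t\in\mathcal A$. By (5),
$$\mathcal R_t(u):=\Gamma_t\,\mathbb E_{P_t}\langle G(X),X-u\rangle=-\langle F(0),u\rangle+\sum_{s=1}^t\gamma_s\Big[\langle g_s,x_s-u\rangle+\operatorname{Tr}(Q_{s-1}^{-1}H_s)\Big]. \tag{8}$$
The first assertion of Lemma 4 gives, for every history,
$$\mathcal R_t(\bar x_t)\ge0. \tag{9}$$

**Lemma 6 (Regret Centered at the Output).** *With probability at least $1-\delta$, the conclusions of Lemma 5 hold and, for all $u\in\mathcal A$,*
$$\mathcal R_n(u)\le CdL+\frac CL\,\|u-\bar x_n\|_{\overline Q_n}.$$

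The last term accounts for the unmeasured force. It can be large, as Theorem 2 requires, but for unilateral deviations the curvature cancels it.

### 2.1 Nash Gap Upper Bound

*Proof of Theorem 1.* Fix a history in the event of Lemma 6, and take all expectations under $P_n$. Choosing $u=\bar x_n$ in that lemma shows that Lemma 4 applies with $\tau=CdL/\Gamma\le1$.

Fix a player $i$ and $u\in\mathcal A_i$ with $v=u-\bar x_n^i\ne0$. Put $\rho=\|v\|_{\overline Q_n^i}$. By (9) and Lemma 6,
$$\Gamma\,\mathbb E\langle G^i,v\rangle=\mathcal R_n(\bar x_n)-\mathcal R_n(u,\bar x_n^{-i})\ge-CdL-C\rho/L. \tag{10}$$

On component $s\ge1$ of $P_n$, let
$$h_0=\frac{\langle(Q^i_{s-1})^{1/2}v,\,Z^i\rangle}{2\sqrt L\,\rho},$$
and let $h_0=0$ on component $0$. Let $h$ be $h_0$ clipped to $[-1,1]$. On each component, $h$ is an odd function of $Z^i$ alone. It therefore satisfies the conditions of Lemma 4.

By (6), $h_0$ has variance at most $1/L$ on each component, so $\mathbb E|h-h_0|\le e^{-L/2}$. Since $|\langle G^i,v\rangle|\le8/r$, replacing $h$ by $h_0$ changes $\Gamma\,\mathbb E[h\langle G^i,v\rangle]$ by at most $1$. Hence (5) gives
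$$\Gamma\,\mathbb E[h\langle G^i,v\rangle]\ge\frac{\sum_{s\ge1}\gamma_sv^\top H_s^iv}{2\sqrt L\,\rho}-1=\frac{\rho^2-\|v\|_{Q_0^i}^2}{2\sqrt L\,\rho}-1\ge\frac{\rho}{2\sqrt L}-\sqrt{2d}-1. \tag{11}$$
The last step uses $\|v\|_{Q_0^i}\le\min\{\rho,\,2\sqrt{2dL}\}$.

For large $C_0$ we have $1/(2\sqrt L)\ge C/L$. Adding (10) and (11) then gives $\langle\mathbb E[(1+h)G^i],v\rangle\ge-CdL/\Gamma$. Since $\log(2/(r\tau))\le L$, Lemma 4 yields
$$f_i(\bar x_n)-f_i(u,\bar x_n^{-i})\le\frac{CdL^2}{\Gamma}=\frac{Cd^{3/2}L^6}{r\sqrt n}.\qquad\blacksquare$$

### 2.2 Variational Inequality Lower Bound

*Proof of Theorem 2.* Take positive parameters $\lambda\le1/4$, $w\le1$, $b\le1/2$ and $\alpha\le c_0$, where $c_0$ is a small constant. Draw $u$ uniformly from $\{\pm b/\sqrt d\}^d$. For $z\in\mathbb R^d$, define a wall and a masked signal by
$$\Psi(z)=\lambda\sqrt{w^2+\|z\|^2},\qquad k_u(z)=\alpha\langle u,z\rangle\big(1-\|z\|^2/w^2\big)_+^3 .$$
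The losses are
$$f_1(x,y)=\Psi(x-y)-k_u(x-y)+\tfrac\alpha2\|x\|^2,\qquad f_2(x,y)=\Psi(x-y)+k_u(x-y)+\tfrac\alpha2\|y\|^2 .$$
We have $\|\nabla k_u\|\le C\alpha b$ and $\|\nabla^2k_u\|_{\rm op}\le C\alpha b/w$. For small $c_0$, both losses are therefore $1$-Lipschitz with values in $[-1,1]$.

*Monotonicity.* The quadratic form of the Jacobian of $F$ in direction $(p,q)$ is
$$(p-q)^\top\nabla^2\Psi\,(p-q)-(p+q)^\top\nabla^2k_u\,(p-q)+\alpha(\|p\|^2+\|q\|^2).$$
The middle term vanishes when $\|x-y\|\ge w$. Otherwise $\nabla^2\Psi\succeq\frac{\lambda}{3w}I$, and the middle term has magnitude at most
$$\frac\alpha4\|p+q\|^2+\frac{C\alpha b^2}{w^2}\|p-q\|^2.$$
So the game is $\alpha/2$-strongly monotone provided that, for a suitable constant $C_3$,
$$\lambda w\ge C_3\alpha b^2. \tag{12}$$
Since $\nabla k_u(0)=\alpha u$, the field vanishes at $a^\star=(u,u)$. Testing the definition of $\operatorname{VI}$ at the midpoint of $a$ and $a^\star$ gives $\operatorname{VI}(a)\ge\frac\alpha8\|a-a^\star\|^2$.

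*Information.* Flipping coordinate $j$ of $u$ changes each mean observation by at most $2\alpha b|x_j-y_j|/\sqrt d$, and only when $\|x-y\|\le w$. By the chain rule, the relative entropy between the two transcript laws, averaged over $j$, is at most $4n\alpha^2b^2w^2/d^2$. Suppose that
$$8n\alpha^2b^2w^2\le d^2. \tag{13}$$
By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/2$. So the signs of $\widehat a^1$ disagree with those of $u$ in at least a quarter of the coordinates in expectation. It follows that
$$\mathbb E\|\widehat a-a^\star\|^2\ge b^2/4,\qquad \mathbb E\operatorname{VI}(\widehat a)\ge\alpha b^2/32 .$$

For a small constant $c$, each row below satisfies (12) and (13).

| Part | $\lambda$ | $w$ | $b$ | $\alpha$ |
|---|---|---|---|---|
| 1 | $1/4$ | $C_3\alpha$ | $1/2$ | $c(d^2/n)^{1/4}$ |
| 2 | $w/4$ | $\sqrt{C_3\alpha}$ | $1/2$ | $c(d^2/n)^{1/3}$ |
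| 3 | $1/4$ | $4C_3\alpha b^2$ | $c(d^2/n)^{1/6}$ | $c_0$ |

In the second row, $\|\nabla^2f_i\|_{\rm op}\le2\lambda/w+C\alpha/w+\alpha\le1$. In each row, some fixed $u$ gives at least the average error. $\blacksquare$

## 3 Proofs of Main Lemmas

### 3.1 Proof of Lemma 4

Taking expectations in (3) with $z=\bar x$ gives $\mathbb E\langle G,X-\bar x\rangle\ge\mathbb Ee(X)/2\ge0$. This proves the first assertion and shows that $\mathbb Ee(X)\le2\tau$.

**Reweighting.** For $w\in\{1,1+h,1-h\}$, put $x_w=\mathbb E[wX]$, $g_w=\mathbb E[wG]$ and
$$S_w=\mathbb E\big[w\big(\langle G-g_w,X-x_w\rangle+e(X)\big)\big].$$
With primes denoting an independent copy,
$$S_w=\tfrac12\mathbb E\big[ww'\big(\langle G-G',X-X'\rangle+e(X)+e(X')\big)\big].$$
The integrand is nonnegative by (2). Since $S_1\le3\tau$ and $ww'\le4$, we get $0\le S_w\le12\tau$.

Use the subscripts $\pm$ for $w=1\pm h$. Expanding the definitions gives
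$$\langle g_+-g_1,\,x_+-\bar x\rangle=S_1-\tfrac12(S_++S_-)\le3\tau. \tag{14}$$
By the assumptions on $h$, the point $x_+$ differs from $\bar x$ only in block $i$. By convexity, $e(x_+)\le4\tau$, and therefore $\|x_+^i\|\le3$.

Fix $z\in\mathbb R^d$ and $G_z\in\mathcal G(z)$. Averaging (2) with weight $w$ gives
$$\langle G_z-g_w,\,z-x_w\rangle\ge-S_w-e(z). \tag{15}$$

**Integration along a deviation.** Let $z_u=(u,\bar x^{-i})$, and let $(w,y)$ be either $(1,x_+)$ or $(1+h,z_u)$. On the segment from $x_w$ to $y$, only block $i$ changes and $e\le4\tau$. Define
$$\psi(t)=\widetilde f_i\big(x_w+t(y-x_w)\big)-t\langle g_w,y-x_w\rangle .$$
For almost every $t\in(0,1)$, (15) gives $\psi'(t)\ge-16\tau/t$. The segment has length at most $4$, so Lipschitzness also gives $\psi'(t)\ge-32/r$. Use the second bound on $(0,r\tau)$ and the first on $(r\tau,1)$. This yields
$$\widetilde f_i(y)-\widetilde f_i(x_w)\ge\langle g_w,y-x_w\rangle-C\tau\log\frac2{r\tau}.$$
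Add the inequalities for the two segments. The left sides sum to $f_i(z_u)-f_i(\bar x)$. The linear terms sum to
$$\langle g_+,z_u-\bar x\rangle-\langle g_+-g_1,x_+-\bar x\rangle,$$
and (14) completes the proof. $\blacksquare$

### 3.2 Proof of Lemma 5

Say that an adapted variable $D_s$ has *scale* $b_s$ if $\mathbb E_{s-1}\exp(|D_s|/b_s)\le2$. Scales add under sums. We use the martingale Bernstein inequality [22, Theorem 2.19]: for deterministic scales, with probability at least $1-2e^{-y}$,
$$\Big|\sum_{s\le t}(D_s-\mathbb E_{s-1}D_s)\Big|\le C\Big(\sqrt{y\textstyle\sum_{s\le t}b_s^2}+y\max_{s\le t}b_s\Big). \tag{16}$$
Let $\sigma$ be the first time at which (6) fails, with $\sigma=\infty$ if there is none.

**Truncation bias.** For $t\le\sigma$ we have $Q_{t-1}\succeq dL\cdot I$. Suppose $\|Z_t^i\|^2\le d_iL$ and $|W_t^i|\le\sqrt L$. Then $\pi_i(X_t^i)\le2/r$ and $|Y_t^i|\le2(4+\sqrt L)/r\le B$, so $Y_t^i$ is not replaced.

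Thus replacement has conditional probability at most $e^{-cL}$. Before replacement, $Y_t^i$ has conditional fourth moment $O(r^{-4})$. For large $C_0$, Hölder's inequality gives
$$\|\mathbb E_{t-1}\xi_t\|_{Q_{t-1}^{-1}}\le n^{-9},\qquad \big\|Q_{t-1}^{-1/2}(\mathbb E_{t-1}\widehat H_t-H_t)Q_{t-1}^{-1/2}\big\|_{\rm op}\le n^{-9}. \tag{17}$$

**Size of the metric.** By (5) and Lemma 3, for $t\le\sigma$,
$$\|H_t\|_{\rm op}\le\tfrac4r\|Q_{t-1}\|_{\rm op}^{1/2}\le\tfrac5r\|\overline Q_{t-1}\|_{\rm op}^{1/2}.$$
Induction gives $\|\overline Q_t\|_{\rm op}^{1/2}\le\sqrt{2dL}+3\Gamma/r\le n$.

**Uniform deviations.** For each player, fix a $1/(10n)$-net of $\mathbb B^{d_i}$ with at most $(30n)^{d_i}$ points. For $v$ in this net, consider the variables $\gamma_s\langle\widehat g_s^i,v\rangle$ and $\gamma_sv^\top\widehat H_s^iv$. Multiply each by the predictable indicator of
$$\{s\le\sigma,\ \|v\|_{\overline Q_{s-1}^i}\le1.1\}.$$
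Since $|Y_s^i|\le B$, both products have scale $CB\gamma_s$. Also $\sum_{s=1}^t\gamma_s^2\le\theta\Gamma_t^2$.

Apply (16) with $y=d_iL$, and take a union bound over players, times and net points. Add the bias (17), and recall that $\overline Q_t$ is nondecreasing. With probability at least $1-\delta/2$,
$$|\langle\Xi_t^i,v\rangle|+|v^\top(Q_t^i-\overline Q_t^i)v|\le C\zeta\Gamma_t\sqrt{d_i/d} \tag{18}$$
for all $i$, all $t\le\sigma\wedge n$ and all net points with $\|v\|_{\overline Q_t^i}\le1.1$.

Every point of the unit ball of $\|\cdot\|_{\overline Q_t^i}$ is within $0.1$, in that norm, of such a net point. So (18) extends to the whole ball after doubling $C$. Its right side is at most $C/L^2<1/2$, which rules out $\sigma\le n$. This proves (6). Summing squares over the players proves the first part of (7).

**The trace.** By (6), (17) and $\|E_s\|_{\rm op}\le1/2$, the eigenvalues of $\gamma_s\overline Q_{s-1}^{-1}H_s$ lie in $[0,1]$. On this interval $x\le2\log(1+x)$. Therefore
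$$\sum_{s=1}^t\gamma_s\operatorname{Tr}(Q_{s-1}^{-1}H_s)\le4\log\frac{\det\overline Q_t}{\det Q_0}\le8d\log n.\qquad\blacksquare$$

### 3.3 Proof of Lemma 6

**A telescoping inequality.** Fix $u\in\mathcal A$ and define
$$\Phi_t(m)=\Gamma_t\langle m,\bar x_t-u\rangle-\tfrac\kappa2\|m\|^2_{Q_t^{-1}}.$$
This function is concave, and its gradient at $m_t$ is $\Gamma_t(x_{t+1}-u)$. The optimality condition in Step 5 is $\langle\widetilde m_t-m_t,u-x_{t+1}\rangle\ge0$. Together these give
$$\Phi_t(\widetilde m_t)\le\Phi_t(m_t). \tag{19}$$

Put $p_t=Q_{t-1}^{-1/2}m_{t-1}$ and $q_t=Q_{t-1}^{-1/2}(\widetilde m_t-m_{t-1})$. The definition of $m_{t-1}$ says that
$$\Gamma_{t-1}(x_t-\bar x_{t-1})=-\kappa Q_{t-1}^{-1}m_{t-1}. \tag{20}$$
Positions and gradients are averaged with the same weights, so
$$\begin{aligned}\Gamma_{t-1}\langle m_{t-1},\bar x_{t-1}-u\rangle+\gamma_t\langle\widehat g_t,x_t-u\rangle
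&=\Gamma_t\langle\widetilde m_t,\bar x_t-u\rangle+\Gamma_{t-1}\langle\widetilde m_t-m_{t-1},x_t-\bar x_{t-1}\rangle\\
&=\Gamma_t\langle\widetilde m_t,\bar x_t-u\rangle-\kappa\langle q_t,p_t\rangle .\end{aligned}$$
Completing the square gives
$$\Phi_{t-1}(m_{t-1})+\gamma_t\langle\widehat g_t,x_t-u\rangle=\Phi_t(\widetilde m_t)+\frac\kappa2\Big[\|q_t\|^2+(p_t+q_t)^\top\big((I+E_t)^{-1}-I\big)(p_t+q_t)\Big].$$
Since $\|E_t\|_{\rm op}\le1/2$, we have $(I+E_t)^{-1}-I\preceq-E_t+2E_t^2$. The bracket is therefore at most $4\|q_t\|^2-p_t^\top E_tp_t+5\|E_tp_t\|^2$. Summing over rounds and using (19),
$$\sum_{s=1}^t\gamma_s\langle\widehat g_s,x_s-u\rangle\le\Phi_t(m_t)+\frac\kappa2\sum_{s=1}^t\Big[4\|q_s\|^2-p_s^\top E_sp_s+5\|E_sp_s\|^2\Big]. \tag{21}$$

**Replacing estimates by their means.** Summation by parts and (20) give
$$\begin{aligned}\sum_{s=1}^t\gamma_s\langle\xi_s,x_s-\bar x_t\rangle&=\theta\sum_{s=1}^t\langle\Gamma_{s-1}\xi_s-\Xi_{s-1},\,x_s-\bar x_{s-1}\rangle\\
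&=-\kappa\theta\sum_{s=1}^t\Big\langle Q_{s-1}^{-1/2}\Big(\xi_s-\frac{\Xi_{s-1}}{\Gamma_{s-1}}\Big),p_s\Big\rangle .\end{aligned}$$
Combine this with (8), (21) and $|\langle F(0),u\rangle|\le N\le d$. On the event of Lemma 5, for all $t\le n$ and $u\in\mathcal A$,
$$\mathcal R_t(u)\le CdL+\langle\Gamma_tm_t-\Xi_t,\bar x_t-u\rangle-\frac\kappa2\|m_t\|_{Q_t^{-1}}^2+\kappa\sum_{s=1}^t(D_s+V_s). \tag{22}$$
Here the terms
$$D_s=\theta\langle Q_{s-1}^{-1/2}\xi_s,p_s\rangle-\tfrac12p_s^\top E_sp_s+\tfrac52\|E_sp_s\|^2,\qquad V_s=2\|q_s\|^2+C\theta\zeta\|p_s\|$$
do not depend on $u$.

**Bounding the error terms.** Let $\mu=C_1L\zeta$, where $C_1\ge1$ is a universal constant fixed below. We choose $C_0$ afterwards, large enough that $\Gamma\mu=C_1/L\le1$. Let $\sigma'$ be the first $t$ at which either (6) fails or $\|m_t\|_{Q_t^{-1}}>\mu$.

For $s\le\sigma'$ we have $\|p_s\|\le\mu\le1$. Moreover $\|\widehat g_s\|_{Q_{s-1}^{-1}}\le B\sqrt{dL}$, so $\|q_s\|\le2\theta B\sqrt{dL}$. By (4),
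$$\sum_{s\le\sigma'\wedge n}V_s\le CL\zeta^2+CL\zeta\mu .$$

Next put $U_s=\|p_s\|^2+\sum_i\langle Z_s^i,p_s^i\rangle^2$. For $s\le\sigma'$, this variable has scale $C\mu^2$, and
$$|p_s^\top E_sp_s|\le\gamma_sBU_s,\qquad \|E_sp_s\|^2\le2\gamma_s^2B^2dL\,U_s\le\gamma_sBU_s .$$
Since $\gamma_s\mu\le\theta$, the variable $D_s\mathbf 1\{s\le\sigma'\}$ has scale $C\theta B\sqrt{dL}\,\mu$. By $H_s\succeq0$ and (17), its conditional mean is at most $C\theta^2B^2dL+2\theta n^{-9}\mu$.

Apply (16) with $y=L$ and a union bound over $t$. With probability at least $1-\delta/2$, for every $t\le\sigma'\wedge n$,
$$\sum_{s\le t}D_s\le C\sqrt{nL}\,\theta B\sqrt{dL}\,\mu+CL\zeta^2+2Ln^{-9}\mu\le CL\zeta\mu .$$
Also $dL=\kappa(L\zeta)^2\le\kappa L\zeta\mu$. So with probability at least $1-\delta$, the conclusions of Lemma 5 hold and (22) gives
$$\mathcal R_t(u)\le\langle\Gamma_tm_t-\Xi_t,\bar x_t-u\rangle-\frac\kappa2\|m_t\|^2_{Q_t^{-1}}+C_2\kappa L\zeta\mu\qquad(t\le\sigma'\wedge n). \tag{23}$$
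The constant $C_2$ does not depend on $C_1$.

**Using monotonicity.** Put $u=\bar x_t$ in (23) and apply (9). With $C_1=4C_2$, this gives
$$\|m_t\|^2_{Q_t^{-1}}\le2C_2L\zeta\mu=\mu^2/2\qquad(t\le\sigma'\wedge n).$$
Since (6) also holds, $\sigma'>n$. Finally, apply (23) at $t=n$. We have $\kappa L\zeta\mu=C_1dL$ and $\|\Gamma m_n-\Xi_n\|_{Q_n^{-1}}\le C\Gamma\mu\le C/L$. The Cauchy–Schwarz inequality and (6) prove the lemma. $\blacksquare$

## 4 Discussion

### 4.1 Tightness of the Upper Bound

A one-player game is a convex minimization problem. For large $d$ and $\varepsilon\lesssim d^{-1/4}$, Rajaraman and Han [19] show that expected error $c\varepsilon$ on $\mathbb B^d$ requires $\Omega(d^{5/2}/\varepsilon^2)$ observations. Hence, for $n\gtrsim d^3$, the minimax expected Nash gap over monotone games on products of balls lies between
$$\Omega\big(d^{5/4}/\sqrt n\big)\qquad\text{and}\qquad\widetilde O\big(d^{3/2}/\sqrt n\big).$$
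The exponent of $n$ is therefore $1/2$, with or without coordination.

### 4.2 Extension to Nondifferentiable Losses and General Action Sets

Theorem 1 holds for every uniform limit of games in our class. Indeed, changing each loss by at most $\eta$ changes the law of the transcript by at most $\eta\sqrt{nN}$ in total variation. It changes the Nash gap by at most $2\eta$. Letting $\eta\to0$ proves the claim. By shrinking toward the origin and mollifying, this covers all $1$-Lipschitz convex–concave games and convex common-interest games with values in $[-1,1]$.

The inradius assumption costs only a polynomial factor to remove. Let $\mathcal A_i$ be any compact convex subset of a unit ball. Working in its affine hull, John's theorem gives coordinates with $r\ge1/d$ and own-action Lipschitz constant at most $d$. Separate affine changes of the players' coordinates preserve (1). Divide all observations by $d$, and add independent noise to restore unit variance. Theorem 1 then gives gap $\widetilde O(d^{7/2}/\sqrt n)$ in the original game.

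### 4.3 Limitations and Open Questions

1. *Dimension.* The bounds in Section 4.1 differ by a factor of $d^{1/4}$, up to logarithms. We do not know whether finding an equilibrium has a larger dimension exponent than minimizing one convex function.
2. *Actual play.* Theorem 1 concerns the weighted average $\bar x_n$. The best rate for the profiles played during learning remains open.
3. *Other opponents.* The proof controls $m_t$ through (9), which relies on all players following the algorithm. We do not know whether one rule can achieve Theorem 1 in self-play and also $\widetilde O(\operatorname{poly}(d)\sqrt n)$ regret against arbitrary opponents.

## Appendix A: Properties of the Extended Game

*Proof of Lemma 3.* Put $a=\Pi(x)$ and $a'=\Pi(x')$, and let $\pi_i,\pi_i'$ be the corresponding scale factors. Fix $i$, and write $\ell=f_i(\cdot,a^{-i})$ and $\widetilde\ell=\widetilde f_i(\cdot,x^{-i})$. Clearly $\widetilde\ell=\ell$ on $\mathcal A_i$.

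**Convexity.** The function $(y,p)\mapsto p\,\ell(y/p)+3(p-1)$ is jointly convex on $\{p\ge\pi_i(y)\}$. Its derivative in $p$ is
$$\ell(y/p)-\langle\nabla\ell(y/p),y/p\rangle+3\ge1.$$
So $\widetilde\ell$ is its minimum over $p$, and is convex. Moreover $\widetilde\ell(y)\le4\max\{1,\|y\|/r\}$, and a convex function with this growth is $(4/r)$-Lipschitz.

**Subgradients.** Suppose $\pi_i>1$. Then $a^i$ lies on the boundary of $\mathcal A_i$, and
$$\widetilde\ell(sa^i)=s\big(\ell(a^i)+3\big)-3\qquad\text{for }s\ge1.$$
The point $x^i$ lies in the relative interior of this ray. Hence $\langle G^i,a^i\rangle=\ell(a^i)+3\ge2$, and $G^i$ is also a subgradient at $a^i$. The same formula holds for $\widetilde f_i(\cdot,x'^{-i})$, with $f_i(\cdot,a'^{-i})$ in place of $\ell$. Letting $s\to\infty$ in its subgradient inequality gives $\langle G'^i,a^i\rangle\le4$.

Whether or not $\pi_i>1$, the vector $G^i$ is thus a subgradient of $\ell$ on $\mathcal A_i$ at $a^i$. So $G-F(a)$ lies in the normal cone of $\mathcal A$ at $a$, and likewise for $G'-F(a')$ at $a'$. By (1),
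$$\langle G-G',a-a'\rangle\ge0,\qquad \langle G-F(z),a-z\rangle\ge0 .$$

**The two inequalities.** Since $x^i-a^i=(\pi_i-1)a^i$,
$$\langle G-G',x-x'\rangle\ge\sum_i(\pi_i-1)\langle G^i-G'^i,a^i\rangle+\sum_i(\pi_i'-1)\langle G'^i-G^i,a'^i\rangle\ge-e(x)-e(x').$$
This is (2). Similarly, $\|F^i(z)\|\le1$ gives
$$\langle G-F(z),x-z\rangle\ge\sum_i(\pi_i-1)\langle G^i-F^i(z),a^i\rangle\ge\sum_i(\pi_i-1)=e(x)/2,$$
which is (3). $\blacksquare$
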